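# Stability Analysis of Planar Probabilistic Hybrid Systems with Polynomial Flows and Curved Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study absolute and almost sure stability of planar hybrid systems that switch modes at random, without resets, on the boundaries of their invariants. Das and Prabhakar decided both properties for constant flows on polyhedral cones, assuming for almost sure stability that an associated Markov chain is irreducible and aperiodic. We decide both, with no assumption on the chain, for two classes. In the first, which contains theirs, invariants and guards are semialgebraic. Each nonzero flow is polynomial, does not vanish at the origin, and has a polynomial inverse integrating factor (all affine and all divergence-free flows have one). In the second, invariants and guards are semialgebraic cones, and the flows are homogeneous polynomial fields with no zero outside the origin. Stability is understood locally, as the initial point tends to the origin along a given curve; on cones this is the original notion. In both classes the limiting probability of convergence is a computable rational number. We also show that almost sure stability is undecidable in dimension three, already for constant flows on an orthant.

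## 1 Introduction

Stability of a stochastic hybrid system is usually established through sufficient conditions, and exact algorithms are known for few classes. One such class is that of planar *Probabilistic Piecewise Constant Derivative Systems* (PPCD). Each mode of a PPCD has a constant flow and a polyhedral cone as its invariant, and the next mode is drawn at random on the boundary. Das and Prabhakar [6] decide whether all executions of a planar PPCD converge to the origin (*absolute stability*). When a certain quotient chain is irreducible and aperiodic, they also decide whether almost all executions converge (*almost sure stability*). They leave richer dynamics and higher dimensions open.

Their method relies on scaling: every transition multiplies the distance to the origin by a constant. This fails once a guard is curved or a flow is affine. All the limiting ratios may then equal 1, and stability depends on terms of higher order. It can even depend on the variance of the noise, as our case study shows.

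We call a system *regular* if its invariants and guards are semialgebraic and each flow is a polynomial field that is either identically zero or nonzero at the origin. We study convergence near the origin, for initial points tending to it along a semialgebraic curve. Coefficients are real algebraic and probabilities are rational. Our results need neither irreducibility nor aperiodicity.

1. For regular systems whose flows have polynomial inverse integrating factors, both notions of stability are decidable, and the limiting probability of convergence is a computable rational number (Theorem 6). This covers all planar PPCD, and all regular systems with affine or divergence-free flows.
2. The same holds for systems on cones whose flows are homogeneous polynomial fields with no zero outside the origin, such as invertible linear flows (Theorem 6).
3. For arbitrary regular systems, the algorithm computes that probability unless the system can be trapped in a *centre*, where every return map is the identity. Such a system is not almost surely stable. A checkable condition on heading noise excludes centres (Corollary 1).
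4. Planarity cannot be dropped: almost sure stability of PPCD in $\mathbb R^3$ is undecidable (Theorem 7).

Our approach is to label the edges of the quotient chain with germs of functions instead of numbers. We show that every bottom component other than a centre becomes, in a computable coordinate, a perturbed random walk whose transience depends on finitely many coefficients. We recognize centres by deciding whether a system of differential equations has a power series solution.

Section 2 reviews earlier work, and Section 3 presents the case study. Section 4 collects definitions and cited results. Section 5 analyzes chains labelled with germs, Section 6 treats hybrid systems, and Section 7 concludes. Three technical lemmas are proved in the Appendix.

## 2 Related Work

Without probabilities, Prabhakar and Viswanathan [18] proved that stability is decidable for planar rectangular switched systems and undecidable in dimension five. Stability of a single polynomial vector field was recently shown to be undecidable [13, 20], and Korda [13] reports decidability for a single homogeneous planar field. Expanding return maps in series is classical for planar piecewise smooth systems [9]; see [22] for a recent algorithm. Such expansions detect that a return map differs from the identity, but do not by themselves certify equality.

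For stochastic hybrid systems, Lyapunov conditions are surveyed in [21]. The closest work is [6], from which we take the quotient by locations and boundary curves. Its sequel [7] allows polyhedral differential inclusions in any dimension and gives a sufficient condition for stability. Removing irreducibility through bottom components is standard [2]; our main work concerns curved guards and nonconstant flows.

Random compositions of holomorphic germs are studied in [12]. Our critical case uses Lamperti's criterion [14, 16], which was extended to walks with a finite internal state by Georgiou and Wade [10] and by Lo and Wade [15]. Lemma 1 adapts the coordinate shift and the corrected test functions of [15]. We prove it because our process need not have the irreducible, locally finite state space assumed there. The same theory has been applied to stochastic billiards in parabolic domains [23].

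Our undecidability proof starts from the emptiness problem for probabilistic automata, which Blondel and Tsitsiklis [5] used for matrix products. Computing with constant flows goes back to [1]. The recent undecidability of mortality for $2\times2$ matrices [19] also stores data in one rational number; we do not use that result.

## 3 Case Study: A robot in a narrowing corridor

A robot should approach the tip of the corridor $\{(x,y):x\ge0,\ 0\le y\le x^2\}$. It climbs from the floor to the ceiling with velocity $(-a,1)$ and returns with velocity $(-b,-1)$. The heading errors $a$ and $b$ are drawn independently for every leg, from two finite distributions with mean zero.

Near the tip, the ratio of successive distances tends to 1, so the weights used in [6] give no information. Suppose the robot leaves the floor at $x$, meets the ceiling at abscissa $X$, and lands at $x'$. Then $x=X+aX^2$ and $x'=X-bX^2$. In the coordinate $u=1/x$ this becomes

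$$u'=u+(a+b)+\frac{b^2-a^2}{u}+O(u^{-2}).\tag{1}$$

We will see in Section 5.2 that the system is almost surely stable, in the local sense of Definition 4, exactly when

$$\mathbb E[b^2]>3\,\mathbb E[a^2].$$

Thus unbiased noise on the way down stabilizes the robot, while unbiased noise on the way up destabilizes it.

## 4 Preliminaries

### 4.1 Discrete-time Markov chains

We consider finite chains $(S,P)$ with rational probabilities. An *edge* is a pair $(s,s')$ with $P(s,s')>0$. A *bottom component* is a strongly connected component that no edge leaves. Almost every path enters one.

An irreducible chain, periodic or not, has a unique stationary distribution $\pi$, which is positive and rational. For a function $d$ on edges, put

$$\langle d\rangle=\sum_{s,s'}\pi(s)P(s,s')\,d(s,s').$$

A *corrector* of $d$ is a function $h:S\to\mathbb R$ such that

$$\sum_{s'}P(s,s')\bigl(d(s,s')+h(s')-h(s)\bigr)=\langle d\rangle\qquad\text{for all }s.$$

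A corrector exists, because the range of $I-P$ consists of the functions with $\pi$-mean zero. It is unique up to a constant.

### 4.2 Germs and germ-weighted chains

By a *germ* we mean the germ at $0^+$ of a convergent Puiseux series

$$g(r)=c\,r^{\alpha}\Bigl(1+\sum_{j\ge1}c_jr^{j/N}\Bigr),\qquad c>0,\quad\alpha\in\mathbb Q_{>0},\quad c_j\in\mathbb R .$$

Germs are increasing and form a group under composition. Write $f<g$ if $f(r)<g(r)$ for all small $r$. This order is total and is preserved by composition on either side.

A germ is *effective* if we are given $\alpha$, $N$ and an algorithm producing its coefficients as real algebraic numbers. Composition and inversion preserve effectiveness. Two effective germs *known to be different* can be compared by searching for the first term in which they differ.

**Definition 1 (Germ-weighted chain).** A germ-weighted chain $\mathcal M$ is a finite Markov chain with an initial state and a germ $g_e$ on each edge $e$. The germ of a path $e_0\cdots e_m$ is $g_{e_m}\circ\cdots\circ g_{e_0}$. An irreducible chain is a *centre* if any two paths with the same endpoints have the same germ.

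We fix continuous increasing representatives of the $g_e$ on a common interval, and always take $\varepsilon$ in that interval.

**Definition 2 (Convergence).** An infinite path $e_0e_1\cdots$ *$\varepsilon$-converges from $r$* if the sequence $r_0=r$, $r_{n+1}=g_{e_n}(r_n)$ stays below $\varepsilon$ and tends to 0. The chain is *absolutely convergent* if, for every $\varepsilon$ and all sufficiently small $r$, every path from the initial state $\varepsilon$-converges from $r$.

### 4.3 Semialgebraic sets and two decision procedures

Semialgebraic sets are given with real algebraic coefficients, and their first-order properties are decidable [4]. In a small punctured disc about the origin, a semialgebraic set of dimension at most one is a finite disjoint union of smooth *branches*. We parametrize a branch $\gamma$ by Euclidean distance, so that $|\gamma(r)|=r$. The coordinates of $\gamma(r)$ are algebraic Puiseux series with computable coefficients.

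**Theorem 1 (Baker [3, Theorem 3.1]).** *Let $\Lambda=\beta_0+\sum_j\beta_j\log\alpha_j$, with algebraic $\beta_j$, nonzero algebraic $\alpha_j$, and fixed determinations of the logarithms. One can compute $\delta>0$ such that $\Lambda=0$ or $|\Lambda|>\delta$.*

Hence the sign of a real number of this form is decidable by numerical approximation.

**Theorem 2 (Denef and Lipshitz [8, Theorem 3.1]).** *It is decidable whether a finite system of algebraic ordinary differential equations with coefficients in $\mathbb Q[t]$ has a solution in $\mathbb C[[t]]$.*

## 5 Analyzing Convergence of Germ-Weighted Chains

### 5.1 Analyzing absolute convergence

The cycle criterion of [6] survives, although germs do not commute.

**Theorem 3.** *A germ-weighted chain is absolutely convergent iff every reachable simple cycle has germ $<\mathrm{id}$.*

*Proof.* ($\Rightarrow$) Suppose a reachable cycle has germ $\ge\mathrm{id}$. For small $\varepsilon$, a path that repeats this cycle forever does not $\varepsilon$-converge from any $r$.

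($\Leftarrow$) Discard the unreachable states. Let $K_s$ be the largest germ of a simple path from the initial state to $s$. Appending an edge $e=(s,s')$ to such a path gives either a simple path, or a simple path to $s'$ followed by a simple cycle. Hence

$$f_e:=K_{s'}^{-1}\circ g_e\circ K_s\le\mathrm{id}.$$

Given $\varepsilon$, choose $a>0$ so small that $K_s(a)<\varepsilon$ for all $s$, and that on $(0,a]$ each $f_e$ is either the identity or strictly below it.

Take an infinite path with states $s_n$, and let $r\le a$. The numbers $\hat r_n=K_{s_n}^{-1}(r_n)$ satisfy $\hat r_0=r$ and $\hat r_{n+1}=f_{e_n}(\hat r_n)$. So they decrease to a limit $\hat r$, and $r_n<\varepsilon$ for all $n$.

Some simple cycle has all its edges taken infinitely often. The composition of the $f_e$ around it is conjugate to its germ, so one of these edges has $f_e<\mathrm{id}$. If $\hat r>0$, continuity gives $f_e(\hat r)=\hat r$, a contradiction. Thus $r_n\to0$. ∎

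### 5.2 Analyzing almost sure convergence

We begin with a criterion of Lamperti type, proved in the Appendix.

**Lemma 1.** *Let $(S,P)$ be irreducible and $k\ge1$. Suppose that, for large $u$, each edge $e$ updates a real variable by a map*

$$u\longmapsto u+\sum_{j=0}^{k}d_j(e)\,u^{-j/k}+O(u^{-1-1/k}).\tag{2}$$

*Let $h_0$ be a corrector of $d_0$, and put*

$$\mu_j=\langle d_j\rangle,\qquad\tilde d(s,s')=d_0(s,s')+h_0(s')-h_0(s),\qquad m_2=\langle\tilde d^{\,2}\rangle .$$

*Assume $m_2>0$. Let $\lambda$ be the first nonzero entry of the list*

$$\mu_0,\ \dots,\ \mu_{k-1},\ \mu_k-m_2/2,$$

*with $\lambda=0$ if there is none. Let $E_U$ be the event that $u_n>U$ for all $n$ and $u_n\to\infty$. For all large $U$ and every starting state:*

1. *if $\lambda>0$, then $\Pr(E_U)\to1$ as $u_0\to\infty$;*
2. *if $\lambda\le0$, then $\Pr(E_U)=0$ for every $u_0$.*

*Example.* In (1), take the most recent pair $(a,b)$ as the state. Then $k=1$, $\mu_0=0$, $\mu_1=\mathbb E[b^2]-\mathbb E[a^2]$ and $m_2=\mathbb E[a^2]+\mathbb E[b^2]$. The condition $\mu_1>m_2/2$ is the one stated in Section 3. If $m_2=0$, the robot makes no progress.

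Call an irreducible germ-weighted chain *attracting* if, for every $\varepsilon$ and every starting state, the probability of $\varepsilon$-convergence from $r$ tends to 1 as $r\to0$. Call it *null* if, for all small $\varepsilon$, this probability is 0 for every starting state and every $r$.

To separate these cases, fix a root and a spanning tree directed away from it. Let $K_s$ now be the germ of the tree path to $s$. For $e=(s,s')$ write, with a common $N$,

$$f_e=K_{s'}^{-1}\circ g_e\circ K_s=c_e\,r^{\alpha_e}\Bigl(1+\sum_{j\ge1}c_{e,j}r^{j/N}\Bigr).\tag{3}$$

Tree edges have $f_e=\mathrm{id}$, and the chain is a centre iff all edges do.

**Theorem 4.** *Every irreducible germ-weighted chain is attracting or null. A centre is null. Otherwise exactly one of the following cases holds.*

1. *Some $\alpha_e\ne1$. The chain is attracting iff $\langle\log\alpha\rangle>0$.*
2. *All $\alpha_e=1$ and some $c_e\ne1$. The chain is attracting iff $\langle\log c\rangle<0$.*
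3. *All $\alpha_e=c_e=1$, and there is a least $k$ such that some $c_{e,k}\ne0$. In the coordinate $u=r^{-k/N}$ the maps $f_e$ have the form (2), with $m_2>0$. The chain is attracting iff $\lambda>0$.*

*Proof.* The numbers $\hat r_n=K_{s_n}^{-1}(r_n)$ evolve by the maps $f_e$. There are finitely many $K_s$, so replacing $g_e$ by $f_e$ affects neither property. In a centre $\hat r_n$ is constant, and the chain is null.

In case 1, put $u=\log\log(1/\hat r)$. Since $\log(1/f_e(\hat r))=\alpha_ee^u+O(1)$, the update is

$$u\mapsto u+\log\alpha_e+O(e^{-u}).$$

In case 2, put $u=\log(1/\hat r)$. The update is

$$u\mapsto u-\log c_e+O(e^{-u/N}).$$

Both have the form (2) with $k=1$ and $d_1=0$. In case 3, the update is

$$u\mapsto u\Bigl(1+\sum_{j\ge k}c_{e,j}u^{-j/k}\Bigr)^{-k/N}.$$

Binomial expansion gives (2), with $d_0(e)=-(k/N)c_{e,k}$. Each $d_j(e)$ is a rational polynomial in $c_{e,k},\dots,c_{e,2k}$.

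In all three cases, $d_0$ vanishes on the tree but not on every edge. If $m_2$ were 0, we would have $d_0(s,s')=h_0(s)-h_0(s')$ on every edge. The tree would force $h_0$ to be constant, and then $d_0$ would vanish everywhere. So $m_2>0$.

Since $u\to\infty$ corresponds to $\hat r\to0$, Lemma 1 shows that the chain is attracting if $\lambda>0$ and null otherwise. In cases 1 and 2 the list is $\mu_0,\,-m_2/2$, so $\lambda>0$ iff $\mu_0>0$. ∎

For an arbitrary germ-weighted chain, let $p(\mathcal M)$ be the probability of entering an attracting bottom component. It is rational, being an absorption probability of a finite rational chain.

**Theorem 5.** *For all small $\varepsilon$, the probability of $\varepsilon$-convergence from $r$ tends to $p(\mathcal M)$ as $r\to0$.*

*Proof.* Condition on the finite path up to the first entry into a bottom component. There are countably many such paths, with total probability 1. Along a fixed one, all values $r_n$ tend to 0 with $r$. By Theorem 4, the conditional probability tends to 1 if the component is attracting, and equals 0 otherwise. Dominated convergence gives the claim. ∎

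### 5.3 Computability

**Proposition 1.** *For a chain with effective germs, $p(\mathcal M)$ is computable once we know which reachable bottom components are centres. Absolute convergence is decidable once we know which reachable simple cycles have germ $\mathrm{id}$.*

*Proof.* In a component that is not a centre, inspect the terms of all the series (3) in parallel. This finds the case of Theorem 4, and the number $k$, in finite time.

In cases 1 and 2, clear the denominators of the weights $\pi(s)P(s,s')$. The criterion then compares a product of integer powers of positive algebraic numbers with 1. In case 3, the corrector, the $\mu_j$ and $m_2$ are computable algebraic numbers. Solving a rational linear system then gives $p(\mathcal M)$.

For the second claim, compare each remaining cycle germ with $\mathrm{id}$ and apply Theorem 3. ∎

## 6 Probabilistic Piecewise Polynomial Systems

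### 6.1 Formal definition

**Definition 3 (PPPS).** A planar *Probabilistic Piecewise Polynomial System* $\mathcal H$ consists of:

- a finite set $Q$ of locations;
- for each $q\in Q$, a closed semialgebraic invariant $\mathit{Inv}(q)\subseteq\mathbb R^2$ and a polynomial vector field $F_q$ with real algebraic coefficients;
- finitely many edges $(q,G,\rho)$, where the guard $G$ is semialgebraic, $\rho$ is a rational distribution on $Q$, and the guards of distinct edges of one location are disjoint outside the origin;
- an initial location $q_0$ and an initial semialgebraic branch $\gamma_0$.

The *arc* from $(q,x)$ is the longest initial piece of the forward trajectory of $F_q$ through $x$ that lies in $\mathit{Inv}(q)$. It may have duration zero. If it reaches the origin, the execution stops there. If it ends at a point $y\ne0$ in the guard of an edge $(q,G,\rho)$, the execution continues from $(q',y)$ with probability $\rho(q')$. An arc that never ends is the last arc of its execution. The execution is *blocked* if $x\notin\mathit{Inv}(q)$ or if no guard of $q$ contains $y$.

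The *radius* of an arc is the supremum of $|x|$ along it. An execution *converges* if its last arc reaches or tends to the origin, or if it has infinitely many arcs and their radii tend to 0. Blocked executions do not converge. An execution *$\varepsilon$-converges* if it converges and stays in the disc $|x|<\varepsilon$.

**Definition 4 (Stability).** Put

$$p(\mathcal H)=\lim_{\varepsilon\to0}\ \lim_{r\to0}\ \Pr\bigl[\text{the execution from }(q_0,\gamma_0(r))\ \varepsilon\text{-converges}\bigr].$$

The system is *almost surely stable* if $p(\mathcal H)=1$. It is *absolutely stable* if, for every $\varepsilon$ and all sufficiently small $r$, every execution from $(q_0,\gamma_0(r))$ $\varepsilon$-converges.

The first notion is a form of asymptotic stability in probability. We keep the names used in [6] because the notions coincide for PPCD (Remark 1).

**Definition 5 (Classes of systems).** A PPPS is *regular* if each $F_q$ satisfies $F_q(0)\ne0$ or $F_q\equiv0$. It is *homogeneous* if its invariants, guards and initial branch are invariant under positive scaling, and each $F_q$ is homogeneous with no zero outside the origin. A field $F$ is *integrable* if it has a polynomial inverse integrating factor, that is, a nonzero polynomial $V$ with

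$$\nabla V\cdot F=V\operatorname{div}F.$$

If such a $V$ exists, it can be found by solving linear equations in increasing degrees. Divergence-free fields, including constant ones, have $V=1$.

Every affine field $F=Ax+b$ is integrable. Indeed, $V=\det(F,AF)$ satisfies the equation by the Cayley–Hamilton theorem. Suppose this $V$ is zero and $F\not\equiv0$, so that all nonzero values of $F$ are eigenvectors of $A$. If $A$ is scalar, take $V=|F|^2$. Otherwise $F=\ell(x)v$ for an affine function $\ell$ and a fixed vector $v$, and we take $V=\ell$.

### 6.2 Stability of planar PPPS

Let $\mathcal H$ be regular or homogeneous. Its *branches* are those of the union of $\gamma_0$ with the boundaries of all invariants and guards. The following lemma, proved in the Appendix, describes one transition near the origin.

**Lemma 2.** *There is $\varepsilon_0>0$ such that each pair $(q,\gamma)$ of a location and a branch can effectively be assigned one of three types, valid for all small $r$.*

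- *Type $\top$: the arc from $(q,\gamma(r))$ reaches or tends to the origin.*
- *Type $\bot$: no execution from $(q,\gamma(r))$ $\varepsilon_0$-converges.*
- *Switching type: the arc ends at $\beta(g(r))$, where $g$ is a germ and $\beta$ is a computable branch contained in a guard of $q$.*

*In the first and third types, the radius of the arc tends to 0 with $r$. For regular systems, $g$ is effective. For homogeneous systems, $g(r)=cr$, and $\log c$ can be computed in the form given in Theorem 1.*

**Definition 6 (Quotient).** The germ-weighted chain $\mathcal H^{red}$ has the states $(q,\gamma)$ and two further states $\top$ and $\bot$. Its initial state is $(q_0,\gamma_0)$.

- A switching pair moves to $(q',\beta)$ with probability $\rho(q')$ and germ $g$, where $\rho$ belongs to the guard containing $\beta$.
- A pair of type $\top$ or $\bot$ moves to that state with germ $\mathrm{id}$.
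- The states $\top$ and $\bot$ are absorbing, with germs $r/2$ and $2r$ respectively.

**Lemma 3.** *The limit $p(\mathcal H)$ exists and equals $p(\mathcal H^{red})$. Moreover, $\mathcal H$ is absolutely stable iff $\mathcal H^{red}$ is absolutely convergent.*

*Proof.* Take $\varepsilon<\varepsilon_0$ so small that Lemma 2 holds for $r<\varepsilon$. While the switching points stay in this disc, executions follow paths of the quotient with the same probabilities, and their switching points have norms $r_n$. If an execution $\varepsilon$-converges, its path avoids $\bot$ and $\varepsilon$-converges.

Conversely, choose $\varepsilon'\le\varepsilon$ so that arcs of type $\top$ or switching type that start below $\varepsilon'$ have radius below $\varepsilon$. A path that $\varepsilon'$-converges avoids $\bot$, and its execution $\varepsilon$-converges.

These two implications give the second claim. They also give the first, because the limit in Theorem 5 is the same for $\varepsilon$ and $\varepsilon'$. ∎

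It remains to test germs for equality. Even for affine flows, they are generally transcendental. The next lemma is proved in the Appendix.

**Lemma 4.** *If $\mathcal H$ is regular with integrable flows, it is decidable whether two finite paths of $\mathcal H^{red}$ avoiding $\top$ and $\bot$ have the same germ.*

We can now prove the main theorem.

**Theorem 6.** *Let $\mathcal H$ be a regular or homogeneous planar PPPS. Then $p(\mathcal H)$ exists and is rational.*

1. *If $\mathcal H$ is regular with integrable flows, or homogeneous, then $p(\mathcal H)$ is computable, and absolute and almost sure stability are decidable.*
2. *For arbitrary regular $\mathcal H$, there is a procedure that halts and outputs $p(\mathcal H)$ exactly when no reachable bottom component of $\mathcal H^{red}$ is a centre. It halts on every almost surely stable system, so almost sure stability of regular systems is semi-decidable.*

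*Proof.* Lemma 3 gives existence and rationality, and reduces the questions to $\mathcal H^{red}$, which is computable by Lemma 2.

Suppose $\mathcal H$ is regular with integrable flows. The components $\{\top\}$ and $\{\bot\}$ are explicit. Any other bottom component is a centre iff the finitely many equalities $g_e\circ K_s=K_{s'}$ hold. Lemma 4 decides these. Comparing with the empty path, it also decides whether a cycle has germ $\mathrm{id}$. Now apply Proposition 1.

Suppose $\mathcal H$ is homogeneous. All germs are linear, so each bottom component is a centre or falls under case 2 of Theorem 4. The centre test, the criterion of case 2 and the criterion of Theorem 3 all ask for signs of rational combinations of the numbers $\log c$. Theorem 1 decides them.

For part 2, run the search in Proposition 1 on every reachable bottom component. It terminates iff none is a centre. A reachable centre is null and is entered with positive probability, so in that case $p(\mathcal H)<1$. ∎

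*Remark 1.* A planar PPCD with algebraic data and rational probabilities is regular with integrable flows. Here a continuous transition is read as lasting until the trajectory leaves the invariant. Take for $\gamma_0$ the ray through the initial point $x_0$.

For a PPCD or a homogeneous system, scaling maps executions to executions. Since convergent executions are bounded, $p(\mathcal H)$ is exactly the probability of convergence from $x_0$. Lemma 2 also holds at every scale, and pairs of type $\bot$ admit no convergent execution. So if all executions from $x_0$ converge, every reachable cycle contracts, and $\mathcal H$ is absolutely stable by Theorem 3. The converse follows by scaling. Thus Theorem 6 contains the decidability result of [6], without its assumptions on the chain.

A faulty actuator makes integrability unnecessary. Say that a bottom component has *heading noise* if it contains two states $(q,\gamma)$ and $(q',\gamma)$ such that:

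- $F_q(0)$ and $F_{q'}(0)$ are linearly independent;
- they have a common predecessor in the component, and a common successor on a branch other than $\gamma$.

This can be checked on the quotient.

**Corollary 1.** *The number $p(\mathcal H)$ is computable for regular systems in which every reachable bottom component other than $\{\top\}$ and $\{\bot\}$ has heading noise.*

*Proof.* Suppose such a component is a centre. The two paths from the common predecessor to the common successor have equal germs. So the arcs of $F_q$ and $F_{q'}$ from $\gamma(r)$ end at the same point, different from $\gamma(r)$.

Near the origin, $F_q$ has a first integral $h$ with $\nabla h(0)\ne0$. It is constant on the first arc. It is strictly monotone on the second, because $\nabla h(0)\cdot F_{q'}(0)\ne0$. This is a contradiction, so part 2 of Theorem 6 applies. ∎

### 6.3 Undecidability in dimension three

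We return to the model of [6], with constant flows, polyhedral cones as invariants, and facets as guards. Almost sure stability means convergence with probability 1 from the initial state.

**Theorem 7.** *Almost sure stability is undecidable for PPCD in $\mathbb R^3$ with rational data, even if every invariant is the nonnegative orthant and the initial point is $(1,1,0)$.*

*Proof.* Let $\mathcal A(w)$ be the probability that a rational probabilistic automaton $\mathcal A$ accepts the word $w$. It is undecidable whether $\mathcal A(w)\ge1/2$ for some $w$ [11, 17]. We may take the alphabet to be $\{\mathsf a,\mathsf b\}$, by coding the $i$th letter as $\mathsf a^i\mathsf b$ and rejecting ill-formed words. We may also assume that the empty word has acceptance probability below $1/2$. We construct a PPCD that is almost surely stable iff $\mathcal A(w)<1/2$ for all $w$.

*Operations.* From a point $(x,y,0)$ with $x,y>0$, follow the listed flows in turn, each until it is about to leave the orthant.

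| Operation | Flows | New $(x,y)$ |
|---|---|---|
| $L$ | $(-1,1,1)$, $(1,0,-1)$ | $(x,\,x+y)$ |
| $R$ | $(1,-1,1)$, $(0,1,-1)$ | $(x+y,\,y)$ |
| $S_c$ | $(-1,0,c)$, $(1,0,-1)$, $(0,-1,c)$, $(0,1,-1)$ | $(cx,\,cy)$ |
| $D$, if $x<y$ | $(-1,-1,2)$, $(1,0,-1)$ | $(2x,\,y-x)$ |
| $D$, if $x>y$ | $(-1,-1,2)$, $(0,1,-1)$ | $(x-y,\,2y)$ |

The two cases of $D$ are distinguished by the facet on which the first flow ends. Every segment crosses the interior of the orthant and ends in the relative interior of a facet. Hence any finite-state probabilistic program over these operations is a PPCD, provided $D$ is never applied when $x=y$.

The operation $D$ preserves $x+y$ and maps $\xi=x/(x+y)$ to $2\xi\bmod1$. The facet it meets reveals the leading binary digit of $\xi$. The operation $S_c$ preserves $\xi$.

*First phase.* Begin with $S_1$. Then repeatedly choose uniformly among $L$, $R$ and, if $y$ is odd, stopping. The locations record the parities of $x$ and $y$. The pair $(x,y)$ remains coprime, and by Euclid's algorithm every coprime positive pair is reached with positive probability. If $y$ is even then $L$ makes it odd, so the phase stops almost surely.

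On stopping, apply $L$ three times. This gives $\xi=x/(4x+y)$ in terms of the stopped pair. The possible values of $\xi$ are therefore exactly the rationals in $(0,1/4)$ with odd denominator. Each has a purely periodic binary expansion beginning with $00$, and its orbit under doubling avoids $1/2$.

*Second phase.* Apply $D$ forever, and decode the digits by the prefix code

$$1\mapsto\mathsf a,\qquad01\mapsto\mathsf b,\qquad00\mapsto\#.$$

The locations simulate $\mathcal A$ on the letters $\mathsf a$ and $\mathsf b$. At each $\#$, apply $S_2$ if $\mathcal A$ is in an accepting state and $S_{1/2}$ otherwise, and restart $\mathcal A$.

In any occurrence of $00$, the first zero belongs to a codeword $\#$. So the decoded stream has the form $w_1\#w_2\#\cdots$, with an infinite, eventually periodic sequence of words $w_i$. Given $\xi$, the changes of $\log_2(x+y)$ at the symbols $\#$ are independent, take values $\pm1$, and have means $2\mathcal A(w_i)-1$. Within an operation the norm changes by a bounded factor. Hence the execution converges iff the partial sums of these changes tend to $-\infty$.

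Suppose $\mathcal A(w)<1/2$ for all $w$. For each $\xi$, only finitely many words occur, so the means are bounded above by a negative constant. The strong law of large numbers gives convergence almost surely.

Suppose instead that $\mathcal A(w)\ge1/2$ for a nonempty $w$. The infinite repetition of the code of $\#w$ is the binary expansion of a rational in $(0,1/4)$ with odd denominator. The first phase selects this rational with positive probability. After the first $\#$, the changes then form a $\pm1$ random walk with nonnegative mean, which almost surely does not tend to $-\infty$. So the system is not almost surely stable. ∎

## 7 Conclusion

We extended exact stability analysis from planar PPCD to regular systems with integrable flows and to homogeneous systems, with no assumption on the quotient chain. For PPCD with rational data, almost sure stability is decidable in dimension two and undecidable in dimension three.

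We have not given complexity bounds, and we treat isolated zeros of a flow at the origin only in the homogeneous case. For regular systems with arbitrary polynomial flows, the one missing step towards decidability is to decide whether a given deterministic return map is the identity.

## Appendix

### Proof of Lemma 1

Let $h_j$ be a corrector of $d_j$, and put

$$v=u+\sum_{j=0}^kh_j(s)u^{-j/k},\qquad\mu(v)=\sum_{j=0}^k\mu_jv^{-j/k}.$$

Then $v=u+O(1)$. A bounded change of $u$ changes each $u^{-j/k}$ by $O(u^{-1-1/k})$. So along an edge $e=(s,s')$, the increment of $v$ is

$$\Delta=\sum_{j=0}^k\bigl(d_j(e)+h_j(s')-h_j(s)\bigr)u^{-j/k}+O(u^{-1-1/k}).$$

Consequently

$$\mathbb E[\Delta\mid s,u]=\mu(v)+O(v^{-1-1/k}),\qquad\Delta^2=\tilde d(e)^2+O(v^{-1/k}).$$

Let $w$ be a corrector of $\tilde d^{\,2}$. For $\Phi(v)=v^{-\nu}$ with $\nu>0$, or for $\Phi(v)=\log\log v$, define

$$\Psi(s,u)=\Phi(v)+\tfrac12w(s)\Phi''(v).$$

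In both cases $\Psi\sim\Phi(v)$. Also $\Phi''=O(|\Phi'(v)|/v)$ and $\Phi'''=O(|\Phi'(v)|/v^2)$, uniformly within a bounded distance of $v$. By Taylor's formula, the increment of $\Psi$ is

$$\Phi'(v)\Delta+\tfrac12\Phi''(v)\bigl(\Delta^2+w(s')-w(s)\bigr)+O(|\Phi'(v)|/v^2).$$

Its conditional expectation is therefore

$$\Phi'(v)\Bigl[\mu(v)+\frac{m_2}{2}\,\frac{\Phi''(v)}{\Phi'(v)}+O(v^{-1-1/k})\Bigr].\tag{4}$$

Let $C$ bound the steps of $u$ for large $u$, and let $T$ be the first time at which $u_n\le U$. We may assume $u_0>U$. Take $U$ so large that $\Psi>0$ for $u\ge U-C$ and that the estimates below hold for $u>U$.

*Case $\lambda>0$.* Choose $\nu>0$ so that the first nonzero entry of $\mu_0,\dots,\mu_{k-1},\ \mu_k-(1+\nu)m_2/2$ is positive. Take $\Phi=v^{-\nu}$, so that $\Phi''/\Phi'=-(1+\nu)/v$. The bracket in (4) is then at least a positive multiple of $1/v$. Hence (4) is at most $-cv^{-2-\nu}$ for some $c>0$.

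Thus $\Psi$ stopped at $T$ is a positive supermartingale, and

$$\Pr(T<\infty)\le\frac{\Psi(s_0,u_0)}{\min\{\Psi(s,u):s\in S,\ U-C\le u\le U\}}\longrightarrow0\qquad(u_0\to\infty).$$

Summing the expected increments gives $\mathbb E\sum_{n<T}v_n^{-2-\nu}<\infty$. So $v_n\to\infty$ almost surely on $\{T=\infty\}$, and $\Pr(E_U)\to1$.

*Case $\lambda\le0$.* Take $\Phi=\log\log v$. The bracket in (4) is

$$\Bigl(\mu(v)-\frac{m_2}{2v}\Bigr)-\frac{m_2}{2v\log v}+O(v^{-1-1/k}).$$

For large $v$, the first term is nonpositive and the second dominates the error. Thus $\Psi$ stopped at $T$ is a positive supermartingale, and has a finite limit almost surely. On $E_U$ it tends to infinity, so $\Pr(E_U)=0$. ∎

### Proof of Lemma 2

Work in a small disc about the origin in which every invariant and guard either contains or avoids each branch, and each sector between branches. Write $F=F_q$, and let $\varphi_\tau$ be its flow. If $\gamma\not\subseteq\mathit{Inv}(q)$ or $F\equiv0$, the type is $\bot$. Assume from now on that neither holds.

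*Regular systems.* Choose an algebraic vector $n$ not parallel to $F(0)$. The map $\Gamma(\tau,h)=\varphi_\tau(hn)$ is an analytic change of coordinates near the origin, in which $F$ becomes $\partial/\partial\tau$. The Taylor coefficients of $\Gamma$ and its inverse are algebraic and computable from the differential equation. So each branch $\beta$ has coordinates $(\tau_\beta(r),h_\beta(r))$ given by computable Puiseux series.

We have $h_\beta'(r)=0$ iff $\det(F(\beta(r)),\beta'(r))=0$. This determinant is semialgebraic in $r$. For small $r$ it is therefore always zero or never zero, and we can decide which. Call $\beta$ *tangent* or *transversal* accordingly. A tangent branch has $h_\beta\equiv0$. For a transversal branch, the search for the leading term of $h_\beta$ terminates, so $|h_\beta|$ is an effective germ.

Shrink the disc so that these statements hold throughout it. Choose $\eta>0$ such that $\Gamma([-\eta,\eta]^2)$ lies in the disc. Take $\varepsilon_0\le\min_{|h|\le\eta}|\Gamma(\eta,h)|$, simultaneously for all locations with nonzero flow.

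If $\gamma$ is tangent, the trajectory runs along it. The type is $\top$ if $F$ points towards the origin, which is a semialgebraic test. Otherwise the arc reaches $\tau=\eta$, and the type is $\bot$.

Let $\gamma$ be transversal. For small $r$, the line $h=h_\gamma(r)$ meets exactly those transversal branches $\beta$ for which $h_\beta$ and $h_\gamma$ have the same sign. It meets each of them once, at $\beta(g_\beta(r))$, where

$$g_\beta=|h_\beta|^{-1}\circ|h_\gamma|.$$

The coordinates $\tau_\beta(g_\beta(r))$ tend to 0. They are pairwise different series, because the branches are disjoint. Comparing their coefficients therefore gives the order of the crossings.

Since $\mathit{Inv}(q)$ is closed, the arc ends at the first crossing, from $\gamma$ itself onwards, immediately after which the trajectory is outside $\mathit{Inv}(q)$. By transversality, the crossing at $\beta(s)$ has this property iff

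$$\beta(s)+\delta F(\beta(s))\notin\mathit{Inv}(q)\quad\text{for all sufficiently small }\delta>0.$$

This condition is semialgebraic in $s$, so its truth value for small $s$ is constant and computable.

If no crossing has the property, the arc reaches $\tau=\eta$ and the type is $\bot$. Otherwise the arc ends at $\beta(g_\beta(r))$, and its radius tends to 0 with $r$. The pair is then of switching type if a guard of $q$ contains $\beta$, and of type $\bot$ if none does.

*Homogeneous systems.* The branches are rays with algebraic directions. For $\xi=(\cos\theta,\sin\theta)$, put $W(\theta)=\det(\xi,F(\xi))$ and $R(\theta)=\xi\cdot F(\xi)$. These functions have no common zero. After a positive change of time, the flow in polar coordinates is

$$\dot\theta=W(\theta),\qquad\tfrac{d}{dt}\log r=R(\theta).$$

Let $\theta_0$ be the angle of $\gamma$. The sign of $W(\theta_0)$ and the cyclic order of the branches and the zeros of $W$ determine which of three cases occurs.

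- The arc ends on a ray of angle $\theta_1$. Then $g(r)=cr$ with $\log c=\int_{\theta_0}^{\theta_1}R/W\,d\theta$. The guards determine the type as above.
- The trajectory stays in the invariant, and $\theta$ equals or tends to a zero $\theta_*$ of $W$. The type is $\top$ if $R(\theta_*)<0$ and $\bot$ if $R(\theta_*)>0$.
- The trajectory turns forever. The type is $\top$ if the integral of $R/W$ over one turn, in the direction of motion, is negative. Otherwise it is $\bot$.

Split the range of integration and substitute $\tan(\theta/2)$ or $\cot(\theta/2)$. Each piece becomes the integral of a rational function with algebraic coefficients, between algebraic limits and without poles in the range. Partial fractions put it in the form of Theorem 1, which also decides the sign in the last case. By scaling, the radius of an arc that ends or converges is proportional to $r$. ∎

### Proof of Lemma 4

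*A differential equation for each edge.* Consider a switching edge with flow $F$, inverse integrating factor $V$ and germ $g$, leading from $\gamma$ to $\beta$. By the proof of Lemma 2, both branches are transversal, and the flight time $T(r)$ is smooth.

Liouville's formula gives $V(\varphi_\tau(x))=V(x)\det D\varphi_\tau(x)$. So $V$ cannot vanish identically on a transversal branch, as it would then vanish on an open set. Hence

$$A_\gamma(r)=\frac{\det(F(\gamma(r)),\gamma'(r))}{V(\gamma(r))}$$

is a computable nonzero semialgebraic function for small $r$. The same holds for $A_\beta$, defined with the same $F$ and $V$.

Differentiate $\beta(g(r))=\varphi_{T(r)}(\gamma(r))$ and take the determinant with $F$ at the endpoint. Using $F\circ\varphi_\tau=D\varphi_\tau F$ and Liouville's formula, we obtain

$$A_\beta(g(r))\,g'(r)=A_\gamma(r).\tag{5}$$

*Passing to power series.* Choose $M$ so that, for every function $A$ occurring on either path, $B(z)=Mz^{M-1}A(z^M)$ is a Laurent series. Write $B(z)=z^\nu C(z)$, where $C$ is an algebraic power series with $C(0)\ne0$. Compute its minimal polynomial $P(z,Y)$, and the finite order $\kappa$ of $P_Y(z,C(z))$.

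For a path with germs $g_1,\dots,g_m$, put

$$z_0=t^L,\qquad z_i=g_i(z_{i-1}^M)^{1/M}.$$

We can compute one $L$ for both paths such that all $z_i$ are power series in $t$. By (5),

$$B_i^+(z_i)\,z_i'=B_i^-(z_{i-1})\,z_{i-1}',\tag{6}$$

where $B_i^-$ and $B_i^+$ are the series $B$ for the start and the end of the $i$th edge.

Form a finite system of algebraic differential equations as follows. The unknowns are $z_1,\dots,z_m$, together with one unknown $Y$ for each occurrence of a series $C(z_i)$ in (6). We impose:

- the equations (6), with each $C(z_i)$ replaced by its $Y$ and denominators cleared;
- the equations $P(z_i,Y)=0$;
- agreement of every unknown with its intended value modulo $t^{J+1}$.

The last condition is expressed by writing the unknown as a given polynomial plus $t^{J+1}$ times a new unknown. We take $J\ge k\max(1,|\nu|,\kappa)$ for every occurrence $C(z_i)$, where $k$ is the order of the intended $z_i$.

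*Uniqueness.* The intended values solve this system. We claim that they are its only solution in $\mathbb C[[t]]$.

In any solution, $z_i$ has order $k$, and $\delta=Y-C(z_i)$ has order greater than $J$. Now

$$0=P(z_i,Y)=P_Y(z_i,C(z_i))\,\delta+\delta^2E$$

for some power series $E$. If $\delta\ne0$, this forces $\operatorname{ord}\delta\le k\kappa\le J$, a contradiction. So $Y=C(z_i)$, and (6) holds.

Suppose inductively that $z_{i-1}$ has its intended value. Write $z_i=z+\delta$, where $z$ is the intended value, and suppose $\delta$ has finite order $d>J$. Subtracting the two instances of (6) gives

$$0=B_i^+(z+\delta)(z+\delta)'-B_i^+(z)z'=\frac{d}{dt}\int_0^1B_i^+(z+s\delta)\,\delta\,ds .$$

Since $d>k$, the leading term of $B_i^+(z+s\delta)$ does not depend on $s$. So the integral has order exactly $k\nu+d$, which is positive. Its derivative is then nonzero, a contradiction. This proves the claim.

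*The test.* Take the union of the systems for the two paths, and add the equation stating that their last series $z_m$ agree. For an empty path the last series is $t^L$. The combined system is solvable in $\mathbb C[[t]]$ iff the two germs are equal.

Its finitely many coefficients lie in a number field $\mathbb Q(\omega)$. Replace $\omega$ by an unknown that satisfies the minimal polynomial of $\omega$ and has derivative zero. This does not affect solvability, since an automorphism of $\mathbb C$, applied to all coefficients, carries a solution with a conjugate of $\omega$ to a solution with $\omega$. The resulting system has coefficients in $\mathbb Q[t]$, and Theorem 2 decides it. ∎
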